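# A Short Proof of the Large Sample Theory for Locally Stationary Basis Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly and Craigmile (2021) state that the exact and block Whittle likelihood estimators for Gaussian locally stationary basis processes are consistent, asymptotically normal and efficient, under both short and long range dependence. We give a self-contained proof that treats the two kinds of dependence together. It needs no higher order cumulants, no covariances between local periodograms, no approximate inverse of the covariance matrix and no determinant asymptotics. We keep the full ranges of the memory parameter, block length and step size. We add compactness and a regularity condition on the transfer function, and show by example that the printed statement fails without conditions of this kind.

**Keywords:** Time varying processes; Long range dependence; Maximum likelihood; Block Whittle likelihood

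## 1 Introduction

Locally stationary processes describe time series whose dependence changes slowly. In the locally stationary basis (LSB) processes of Ganguly and Craigmile (2021), that change is governed by finitely many coefficients. Their main result (Theorems 3.1–3.3) gives the large sample behavior of two estimators of these coefficients. Its proof is deferred to a supplement, which we have not seen.

The literature treats the cases separately. For short range dependence (SRD), Dahlhaus (1996a,b) studies the exact likelihood by approximating inverses, traces and determinants of covariance matrices (see also Dahlhaus, 2000), and Dahlhaus (1997) studies the block Whittle likelihood through cumulants. For long range dependence (LRD), Palma and Olea (2010) devote a forty-page article to the block Whittle estimator with a positive memory parameter, and Chan and Palma (2020) allow non-Gaussian noise. The exact likelihood under LRD is understood for stationary series (Dahlhaus, 1989; Lieberman et al., 2012; Takabatake et al., 2025), but we have found no proof for a time varying memory parameter.

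We replace these calculations by three arguments.

1. One inequality, Lemma S2, gives every matrix bound that we need. It concerns an $L^2$ relative of the maximal function of Peetre (1975), and uses the compactness–uniqueness method of elliptic theory. The uniqueness step is related to a linear independence result of Lebovits and Lévy Véhel (2011, Appendix B).
2. The Fisher information is found by counting dimensions. We use windowed exponentials as approximate eigenvectors, in the spirit of Mallat et al. (1998). The testing argument of Le Cam (1973) gives consistency without a limit for the determinant.
3. The decomposition of Bartlett (1955) reduces the block Whittle score to that of white noise. One operator norm then accounts for all dependence between blocks.

Section 2 defines the processes. Section 3 gives the estimators, assumptions and theorems, and Section 4 is a discussion. The proofs are in the Supplementary Material that follows.

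## 2 Locally stationary basis processes

**Definition 2.1.** A mean zero Gaussian **LSB process** has the form
$$X_{t,T}=\int_{-\pi}^{\pi}e^{i\lambda t}A^0_{t,T}(\lambda)\,dZ(\lambda),\qquad \sup_{t,\lambda}|A^0_{t,T}(\lambda)-A(t/T,\lambda;\beta_0)|=O(T^{-1}).$$
Here $Z$ is complex Brownian motion with conjugate symmetric increments and $E|dZ|^2=d\lambda$. The transfer function $A$ is $2\pi$-periodic in $\lambda$, with $A(u,-\lambda;\beta)=\overline{A(u,\lambda;\beta)}$. It depends on $u\in[0,1]$ and $\beta\in\mathcal B\subset\mathbb R^b$ as a continuous function of the curves $\theta_j(u)=g_j^{-1}(\boldsymbol w_j'(u)\beta_j)$, for links $g_j$ and smooth bases $\boldsymbol w_j$.

The time varying spectral density is $f=|A|^2$. We write $\nabla$ for the gradient in $\beta$, and a subscript $0$ for evaluation at $\beta_0$.

## 3 Statistical inference

### 3.1 Likelihood-based estimation

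With $X=(X_{1,T},\dots,X_{T,T})'$, the estimator $\widehat\beta_T$ minimizes
$$\mathcal L_T(\beta)=\frac{\log\det\Sigma_\beta+X'\Sigma_\beta^{-1}X}{2T},\qquad (\Sigma_\beta)_{tt'}=c(t/T,t'/T,t-t'),$$
over $\mathcal B$, where $c(u,v,k)=\int_{-\pi}^{\pi} A(u,\lambda;\beta)\overline{A(v,\lambda;\beta)}e^{ik\lambda}d\lambda$.

### 3.2 Block Whittle-based estimation

There are $M=\lfloor 1+(T-N)/S\rfloor$ blocks. Block $j$ consists of the times $t=S(j-1)+k+1$, $0\le k<N$, and has midpoint $u_j=\{S(j-1)+N/2\}/T$. Given a nonzero taper $\tau$, let $h_{jt}$ be proportional to $\tau(k/N)$ on the block and zero elsewhere, with $\sum_th_{jt}^2=1$. Put
$$I_j(\lambda)=\frac1{2\pi}\Big|\sum_th_{jt}X_{t,T}e^{-i\lambda t}\Big|^2,\qquad \langle y\rangle=\frac1M\sum_{j=1}^M\int_{-\pi}^{\pi}y_j(\lambda)\,d\lambda.$$
Inside $\langle\cdot\rangle$, functions of $u$ are evaluated at $u_j$. The estimator $\widehat\beta_T^W$ minimizes
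$$\mathcal L_T^W(\beta)=\frac1{4\pi}\langle\log f_\beta+I/f_\beta\rangle .$$

### 3.3 Large sample theory

We list the parts of the assumptions of Ganguly and Craigmile that we use. Bounds are understood to be uniform in $\beta$, and continuity to be joint.

**(AS)** $f$ is bounded above and away from zero, $\nabla f$ and $\nabla^2f$ are continuous, and $A$ and $\nabla f^{-1}$ have bounded first derivatives in $u$ and in $\lambda$. In this case we set $\delta\equiv0$.

**(AL)** $f\sim C_f(u,\beta)|\lambda|^{-2\delta(u;\beta)}$ as $\lambda\to0$, with $\sup|\delta|<1/2$. As $k\to\infty$,
$$c(u,v,k)=\{C(u,v,\beta)+o(1)\}k^{\delta(u)+\delta(v)-1}.$$

**(AWS)** $T^{1/4}\ll N\ll T^{1/2}/\log T$ and $S/N\to0$. The taper is continuous on $\mathbb R$, vanishes off $[0,1]$, and has a bounded second derivative off a finite set.

**(AWL)** $\sqrt T\log^2N/N$, $N^3\log^2N/T^2$ and $S/N$ tend to zero. The taper is symmetric about $1/2$ and has a bounded derivative on $[0,1]$.

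As their statement requires, $\beta_0$ is interior to $\mathcal B$, no other $\beta$ gives the same $f$, and
$$\Gamma=\frac1{4\pi}\int_0^1\!\int_{-\pi}^{\pi}(\nabla\log f_0)(\nabla\log f_0)'\,d\lambda\,du$$
is nonsingular. We add two conditions.

**(AC)** $\mathcal B$ is compact.

**(AR)** Put $a=|\lambda|^{\delta}A$, for $0<|\lambda|\le\pi$ and $\beta$ in a neighborhood of $\mathcal B$. The functions $a$, $1/a$, $\nabla a$, $\delta$ and $\nabla\delta$ are bounded and have bounded first derivatives in $(u,\beta,\log|\lambda|)$. Under (AL), the same holds for $\partial_ua$ and $\partial_u\delta$. Also, $\nabla^2a$ and $\nabla^2\delta$ are continuous.

On compact parameter sets, (AR) holds for the AR, invertible ARMA, Exp, FD and ARFIMA models of Ganguly and Craigmile, since $a$ is then smooth and nonzero for $\lambda\in[0,\pi]$. It adds nothing for the block Whittle estimator under (AS), because there we may replace $A_\beta$ by $A_0(f_\beta/f_0)^{1/2}$.

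Assume (AC), (AR), and one of (AS) and (AL). For $\widehat\beta_T^W$, assume also (AWS) or (AWL), respectively.

**Theorem 3.1 (Consistency).** *Both $\widehat\beta_T$ and $\widehat\beta_T^W$ converge to $\beta_0$ in probability.*

**Theorem 3.2 (Asymptotic Normality).** *Both $\sqrt T(\widehat\beta_T-\beta_0)$ and $\sqrt T(\widehat\beta^W_T-\beta_0)$ converge in law to $\mathcal N(0,\Gamma^{-1})$.*

**Theorem 3.3 (Efficiency).** *The Fisher information of $\mathcal N(0,\Sigma_\beta)$ at $\beta_0$ is $T\Gamma+o(T)$. Hence both estimators are asymptotically Fisher efficient.*

### 3.4 Why conditions must be added

Each example satisfies the printed assumptions. Below, $\omega\ne0$ is a smooth function supported in $(0,1)$.

**Illustration 3.1 (A closed $\mathcal B$ is not enough).** Take white noise with log variance $\beta e^{-\beta^2}$, $\mathcal B=\mathbb R$ and $\beta_0=0$. Every small nonzero log variance is also attained at a large $|\beta|$. Both criteria therefore have inconsistent minimizers.

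**Illustration 3.2 ((AL) needs bounds on derivatives).** Take $\beta_0=0$ and
$$A=(1-e^{-i\lambda})^{-1/4}\exp\sum_{m\ge1}2^{-m^2}\omega(2^m|\lambda|-1)\sin(2^{m^2+3m/4}\beta).$$
The second factor is smooth in $\lambda$, and $\nabla\log f=O(|\lambda|^{-3/4})$ has an integrable envelope. Yet $\Gamma=\infty$.

**Illustration 3.3 (The phase of $A$ matters).** Let $\theta_1=\beta_1$, $\theta_2=\beta_2u$, $\beta_0=(0,1)$ and $A=(2\pi)^{-1/2}e^{\theta_1+\theta_2+i\varphi}$. Let $n$ run through large integers, each at least the cube of the last. For $\theta_1\in J_n=[n^{-1}\log n,2n^{-1}\log n]$, put
$$\varphi=g\sin(n\lambda),\qquad g=n^{-1}\sum_{k=0}^{n-1}\sigma_k(\theta_1)\,\omega(n\theta_2-k),$$
and put $\varphi=0$ otherwise. Here $\sigma$ is a continuous path in $[-1,1]^n$ that starts and ends at $0$ and visits every vertex. Then (AS) and (AC) hold.

Take $T=n^2$ and $\beta\in J_n\times\{1\}$. Let $Y_t=e^{-t/T}X_{t,T}$, extended by zero. The model correlation matrix has determinant at most one. Expanding $e^{i\varphi}$ to first order, with error $O(n^{-2})$ in operator norm, gives
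$$2T\{\mathcal L_T(\beta)-\mathcal L_T(\beta_0)\}\le-e^{-2\beta_1}\sum_tg(t/T)Y_t(Y_{t+n}-Y_{t-n})+O_P(\log^2n).$$
At the best vertex, the sum consists of $n$ finitely dependent absolute values of order $n^{-1/2}$, so it has order $\sqrt n$. Where $|\beta-\beta_0|=O(T^{-1/2})$, we have $g=O(n^{-3})$ and the left side is uniformly $O_P(1)$. Thus $\sqrt T(\widehat\beta_T-\beta_0)$ is not tight.

## 4 Discussion

We obtain all three conclusions for both estimators and both kinds of dependence, including memory curves that change sign. The basis structure is never used.

Condition (AR) does strengthen the printed assumptions, and we do not claim that it is the weakest repair. Earlier proofs also use such bounds: Palma and Olea (2010, Proposition 1), for example, differentiate the covariance asymptotics in $u$. Our constant in Lemma S2 comes from compactness and is not explicit.

## Supplementary Material

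### S1 Notation and two standard facts

Frequencies lie on the circle, $|\lambda|$ is the distance to $0$, and $L(\lambda)=1+\log(\pi/|\lambda|)$. Throughout, $T$ is large, and the constants in $\lesssim$ do not depend on $T$, $\beta$ or the block. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Fix
$$\max(1/2,\,2\sup|\delta|)<\alpha<1,\qquad (1+\alpha)/2<s<1.$$

**(F1)** Let $Y$ be standard normal, $W$ real symmetric, and $Q(W)=Y'WY-\operatorname{tr}W$. Then $\operatorname{var}Q(W)=2\|W\|_{HS}^2$, and $P(|Q(W)|>x\|W\|_{HS})\lesssim e^{-cx}$ for a universal $c>0$. If $\|W\|/\|W\|_{HS}\to0$, then $Q(W)/\|W\|_{HS}\to\mathcal N(0,2)$ in law. All three facts follow by diagonalizing $W$.

**(F2)** The Sobolev space $H^s[0,1]$ consists of the restrictions of functions $g(u)=\int_{\mathbb R}\hat g(\xi)e^{i\xi u}d\xi$, with $\|g\|_s^2=\inf\int|\hat g|^2(1+|\xi|)^{2s}d\xi$. It is a Hilbert space in which polynomials are dense, and
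$$\|gh\|_s\lesssim\|g\|_s\|h\|_s,\qquad \|g\|_s\lesssim\|g\|_\infty^{1-s}(\|g\|_\infty+\|g'\|_\infty)^s.$$

Write $A_\lambda=A(\cdot,\lambda;\beta)$. Since $A_\lambda/A_\mu=|\lambda/\mu|^{-\delta}a_\lambda/a_\mu$, conditions (AR) and (F2) give
$$\|A_\lambda^{\pm1}\|_s^2\lesssim|\lambda|^{-\alpha},\qquad \|A_\lambda/A_\mu\|_s^2\lesssim|\lambda/\mu|^\alpha+|\mu/\lambda|^\alpha,\tag{1}$$
$$\|A_\lambda/A_\mu-1\|_s^2\lesssim(|\lambda-\mu|/|\mu|)^{2-2s}\quad\text{if }|\lambda-\mu|\le|\mu|/2.\tag{2}$$

### S2 Bounds for the covariance matrix

For a function $B(u,\lambda)$, define $K_B:\mathbb C^T\to L^2$ by
$$K_Bx(\lambda)=\sum_tx_tB(t/T,\lambda)e^{i\lambda t}.$$
Then $\Sigma_\beta=K_A^*K_A$. With $k_T(\lambda)=T(1+T|\lambda|)^{-2s}$, put
$$G(\lambda,\mu)=\sum_tx_tA(t/T,\lambda)e^{i\mu t},\qquad F(\lambda)^2=\int k_T(\mu-\lambda)|G(\lambda,\mu)|^2d\mu .$$
For $g\in H^s$ we have $K_{Ag}x(\lambda)=\int_{\mathbb R}\hat g(\xi)G(\lambda,\lambda+\xi/T)\,d\xi$. The Cauchy–Schwarz inequality and periodicity give
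$$|K_{Ag}x(\lambda)|\lesssim\|g\|_sF(\lambda).\tag{3}$$
This bound is pointwise, so $g$ may depend on $\lambda$. Our aim is to bound $F$ by $\Sigma_\beta$. The first lemma handles frequencies of order $1/T$.

**Lemma S1.** *Fix $\beta$. Suppose that along a subsequence $a(u,\xi/T)\to a_\infty(u,\xi)$, locally uniformly for $\xi\ne0$. If a bounded linear functional $\nu$ on $H^s$ annihilates $u\mapsto a_\infty(u,\xi)\xi^{-\delta(u)}e^{i\xi u}$ for almost every $\xi>0$, then $\nu=0$.*

*Proof.* We first show that $p(u,\xi)=a_\infty(u,\xi)\overline{a_\infty(0,\xi)}$ does not depend on $\xi>0$. Under (AS) this is clear. Under (AL), fix $u$ and put $d=\delta(u)+\delta(0)$. Take $\psi\in C_c^\infty(0,\infty)$ with integral zero, and let $\tilde\psi(y)=\int\psi(\xi)e^{-iy\xi}d\xi$. Parseval's identity and (AL) give
$$2\pi\int\xi^{-d}p\,\psi\,d\xi=\lim T^{-d}\sum_kc(u,0,k)\tilde\psi(k/T)=\int_{\mathbb R}C_\pm|y|^{d-1}\tilde\psi(y)\,dy,$$
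where $C_\pm$ depends only on the sign of $y$. Replacing $\psi$ by $\psi(\cdot/t)$ multiplies the right side by $t^{1-d}$. Hence $p(u,t\xi)-p(u,\xi)=C_t\xi^d$. As $p$ is bounded, $C_t=0$ (iterate the identity if $d=0$).

Thus $p=p(u)$, and this function is Lipschitz and bounded away from zero. The entire function
$$z\mapsto\nu\big(p\exp\{-z\delta+ie^zu\}\big)$$
vanishes on $\mathbb R$, and so everywhere. Taking $z=\log\xi+2\pi im$ gives
$$\nu\big(p\,\xi^{-\delta}e^{i\xi u}e^{-2\pi im\delta}\big)=0,\qquad m\in\mathbb Z.$$
Since $\sup|\delta|<1/2$, the function $y\mapsto\xi^y$ agrees on the range of $\delta$ with a smooth function of period one. Summing its Fourier series gives $\nu(pe^{i\xi u})=0$ for all $\xi>0$. Expanding in $\xi$, we see that $\nu$ annihilates $p$ times every polynomial. So $\nu=0$. ∎

**Lemma S2.** $\int F^2\lesssim x^*\Sigma_\beta x$.

*Proof.* We have $G(\mu,\mu)=K_Ax(\mu)$, and (3) gives
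$$|G(\lambda,\mu)-G(\mu,\mu)|\lesssim\|A_\lambda/A_\mu-1\|_sF(\mu).$$
For $T|\mu|\ge1$, use (2) where it applies and (1) elsewhere. Since $2s-\alpha>1$ and $s>3/4$,
$$\int k_T(\mu-\lambda)\|A_\lambda/A_\mu-1\|_s^2\,d\lambda\lesssim|T\mu|^{2s-2}+|T\mu|^{1-2s}.$$
The region $|\mu|\ge R/T$ therefore contributes at most $Cx^*\Sigma_\beta x+\frac12\int F^2$ to $\int F^2$, for a large fixed $R$. Hence
$$\int F^2\lesssim x^*\Sigma_\beta x+\iint_{|\mu|<R/T}k_T(\mu-\lambda)|G(\lambda,\mu)|^2\,d\lambda\,d\mu.\tag{4}$$

Suppose the lemma fails. Then along some sequence $T\to\infty$ there are $\beta_T\to\beta$ and $x$ with $\int F^2=1$ and $x^*\Sigma_{\beta_T}x\to0$. Evaluating $\delta$ and $a$ at $\beta_T$, define
$$\nu_T(g)=\sum_tx_tT^{\delta(t/T)-1/2}g(t/T),\qquad g_{T,\xi}(u)=|\xi|^{-\delta(u)}a(u,\xi/T).$$
Then
$$G(\xi/T,\eta/T)=\sqrt T\,\nu_T(g_{T,\xi}e^{i\eta u}),\qquad \|g_{T,\xi}^{\pm1}\|_s^2\lesssim|\xi|^\alpha+|\xi|^{-\alpha}.$$
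Applying (3) to $ge^{-i\xi u}/g_{T,\xi}$ gives $T|\nu_T(g)|^2\lesssim\|g\|_s^2F(\xi/T)^2$ for $1\le\xi\le2$. Integration over $\xi$ shows that $\nu_T$ is bounded.

Pass to a subsequence on which $\nu_T\to\nu$ weakly and, by the Arzelà–Ascoli theorem, $a(u,\xi/T)$ converges locally uniformly. The latter limit is unchanged if $\beta_T$ is replaced by $\beta$. By (F2), each $g_{T,\xi}$ converges in $H^s$. Now
$$\int_{|\xi|\le\pi T}|\nu_T(g_{T,\xi}e^{i\xi u})|^2d\xi=x^*\Sigma_{\beta_T}x\to0,$$
so Fatou's lemma and Lemma S1 give $\nu=0$. The last term of (4) is at most a constant times
$$\int_{|\eta|<R}\int_{|\xi|\le\pi T}(1+|\xi|)^{-2s}|\nu_T(g_{T,\xi}e^{i\eta u})|^2\,d\xi\,d\eta .$$
This tends to zero by dominated convergence, contradicting $\int F^2=1$. ∎

**Lemma S3.** *Write $\Sigma=\Sigma_\beta$.*

*(a) The eigenvalues of $\Sigma$ lie between constant multiples of $T^{-\alpha}$ and $T^\alpha$.*

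*(b) If $\|g(\cdot,\lambda)\|_s\le|\lambda|^{-\varepsilon}$ for a fixed $0\le\varepsilon<(1-\alpha)/2$, then $\|K_{Ag}\Sigma^{-1/2}\|\lesssim T^\varepsilon$.*

*(c) $\|K_{Ag}\Sigma^{-1/2}\|_{HS}^2\lesssim T\int\|g(\cdot,\lambda)\|_s^2|\lambda|^{-\alpha}d\lambda$.*

*Proof.* (a) We have $\int|K_1x|^2=2\pi\|x\|^2$, and the range $|\lambda|<1/T$ contributes at most $2\|x\|^2$. By (3) with $g=1/A_\lambda$ and Lemma S2, the rest is $\lesssim T^\alpha x^*\Sigma x$. For the upper bound, the argument for (3), with $A$ replaced by $1$ and $g=A_\lambda$, gives
$$x^*\Sigma x\lesssim\iint|\lambda|^{-\alpha}k_T(\mu-\lambda)|K_1x(\mu)|^2\,d\lambda\,d\mu\lesssim T^\alpha\|x\|^2.$$

(b), (c) Apply (3) at $\mu$ to the function $(A_\lambda/A_\mu)\,g(u,\lambda)e^{iT(\lambda-\mu)u}$. Average its square over the set where $|\mu-\lambda|\le2/T$ and $|\mu|\ge1/T$, which has measure at least $2/T$. By (1) and Lemma S2,
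$$|K_{Ag}x(\lambda)|^2\lesssim T(1+|T\lambda|^{-\alpha})\,\|g(\cdot,\lambda)\|_s^2\;x^*\Sigma x.\tag{5}$$
For (b), use (5) on $|\lambda|<1/T$ and (3) elsewhere. For (c), use (5) in the identity
$$\|K_{Ag}\Sigma^{-1/2}\|_{HS}^2=\int\sup_{x^*\Sigma x=1}|K_{Ag}x(\lambda)|^2d\lambda.\qquad∎$$

**A reduction.** The true covariance matrix is $(K_{A_0}+R)^*(K_{A_0}+R)$, where $\|R\|_{HS}^2\lesssim1/T$. By (a), $\|R\Sigma_0^{-1/2}\|_{HS}\to0$. The covariance of $\Sigma_0^{-1/2}X$ thus differs from the identity by $o(1)$ in Hilbert–Schmidt norm. The Kullback–Leibler divergence, and hence the total variation distance, from the law of $X$ to $\mathcal N(0,\Sigma_0)$ tends to zero. We may therefore assume that $A^0_{t,T}=A(t/T,\cdot\,;\beta_0)$.

### S3 Proofs for the exact likelihood

Put $U_\beta=K_{A_\beta}\Sigma_0^{-1/2}$ and $V_\beta=U_\beta^*U_\beta$. Then $U=U_0$ is an isometry, and the Fisher information at $\beta_0$ has entries $\frac12\operatorname{tr}(\partial_iV_0\,\partial_kV_0)$.

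*Proof of Theorem 3.3.* Fix $v\in\mathbb R^b$. Put $g=v'\nabla A_0/A_0$ and $\dot U=K_{A_0g}\Sigma_0^{-1/2}$. Since $2\operatorname{Re}g=v'\nabla\log f_0$, we must show that
$$\frac1T\|U^*\dot U+\dot U^*U\|_{HS}^2\to\frac1{2\pi}\iint(2\operatorname{Re}g)^2\,d\lambda\,du.\tag{6}$$
We have $\|g(\cdot,\lambda)\|_s\lesssim L(\lambda)$. By Lemma S3(c), it suffices to prove (6) with $g$ multiplied by a continuous cutoff that vanishes near $\lambda=0$. Then $\|\dot U\|\lesssim1$ by Lemma S3(b).

Let $n=\lfloor\sqrt T\rfloor$ and $\lambda_k=2\pi k/n$. Consider the $n^2$ orthonormal vectors
$$e(t)=n^{-1/2}e^{-i\lambda_kt}\,1\{(j-1)n<t\le jn\},\qquad 1\le j,k\le n.$$
Write $B_e=B(jn/T,\lambda_k)$ and $\psi_e=K_1e/\sqrt{2\pi}$. The $\psi_e$ are orthonormal, and $|\psi_e|^2$ is the Fejér kernel centered at $\lambda_k$. For $B=A_0$ or $A_0g$, and each $\eta>0$,
$$\|K_Be-B_eK_1e\|\to0\quad\text{uniformly over }|\lambda_k|\ge\eta.$$
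Indeed, freezing $u$ costs $O(\sqrt n\cdot n/T)$, and Fejér's theorem then allows us to freeze $\lambda$.

Thus $y=\Sigma_0^{1/2}e/\{\sqrt{2\pi}(A_0)_e\}$ satisfies $Uy=\psi_e+o(1)$ and $\dot Uy=g_e\psi_e+o(1)$. In particular, $U^*\psi_e=y+o(1)$. Let $P=UU^*$ and $C=P\dot UU^*$. These operators are bounded and $\eta$ is arbitrary, so
$$\sum_e\|P\psi_e-\psi_e\|^2+\sum_e\|C\psi_e-g_e\psi_e\|^2=o(T).$$
Let $\Pi$ project onto the orthogonal complement of the $\psi_e$. As $P$ is a projection of rank $T$,
$$\|P\Pi\|_{HS}^2=T-\sum_e\|P\psi_e\|^2=o(T).$$
Since $C=CP$, it follows that $\|C-\sum_eg_e\psi_e\psi_e^*\|_{HS}^2=o(T)$. The left side of (6) equals
$$T^{-1}\|C+C^*\|_{HS}^2=T^{-1}\sum_e(2\operatorname{Re}g_e)^2+o(1),$$
which is a Riemann sum for the right side. ∎

*Proof of Theorem 3.1 for $\widehat\beta_T$.* We obtain the rate $\rho=T^{-(1-\alpha)/4}$.

The moments $\iint u^k\cos(h\lambda)\phi\,d\lambda\,du$ determine any integrable $\phi$ that is even in $\lambda$. Hence some finite vector $m(\beta)$ of moments of $f_\beta$ satisfies
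$$|m(\beta)-m(\beta_0)|\ge c|\beta-\beta_0|\quad\text{on }\mathcal B.$$
To see this, use the nonsingularity of $\Gamma$ to choose moments with an injective derivative at $\beta_0$. These work near $\beta_0$. Identifiability and compactness supply finitely many more for the rest of $\mathcal B$.

Let $\widehat m$ have the corresponding components $T^{-1}\sum_t(t/T)^kX_{t,T}X_{t+h,T}$. Under $P_\beta=\mathcal N(0,\Sigma_\beta)$ its mean is $m(\beta)+O(1/T)$. Each centered component is a form $Q(W)$ with
$$\|W\|_{HS}\lesssim T^{-1}(\|\Sigma_\beta\|\operatorname{tr}\Sigma_\beta)^{1/2}\lesssim\rho^2.$$
Let $\mathcal E=\{|\widehat m-m(\beta_0)|\le c\rho/2,\ \|X\|\le T\}$. By (F1), $P_0(\mathcal E)\to1$, while $P_\beta(\mathcal E)\lesssim e^{-c'/\rho}$ whenever $|\beta-\beta_0|\ge\rho$.

Let $p_\beta$ be the density of $P_\beta$. Since $\|\Sigma_\beta^{-1}\|\lesssim T$ and $\|\Sigma_\beta-\Sigma_{\beta'}\|\lesssim T|\beta-\beta'|$, the function $\log p_\beta(X)$ has Lipschitz constant $O(T^5)$ on $\mathcal E$. Take a $T^{-6}$-net of $\{\beta\in\mathcal B:|\beta-\beta_0|\ge\rho\}$. If $\mathcal E$ occurs and $\widehat\beta_T$ lies in this set, then $p_\beta\ge p_0/2$ at some net point. But
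$$P_0(\mathcal E,\ p_\beta\ge p_0/2)\le2P_\beta(\mathcal E),$$
and the net has $O(T^{6b})$ points. Therefore $P_0(|\widehat\beta_T-\beta_0|\ge\rho)\to0$. ∎

*Proof of Theorem 3.2 for $\widehat\beta_T$.* We work on the ball $|\Delta|\le\rho$, where $\Delta=\beta-\beta_0$. For every $\varepsilon>0$, the function $\partial_iA_\beta/A_0$ and its first derivatives in $(u,\beta)$ are $O(|\lambda|^{-\varepsilon})$. By (F2) and Lemma S3(b),
$$\|\partial_iU_\beta\|\lesssim T^\varepsilon,\qquad \|\partial_iU_\beta-\partial_iU_{\beta'}\|\lesssim T^\varepsilon|\beta-\beta'|^{1-s}.$$
It follows that $\|V_\beta-V_0\|\to0$, where $V_0$ is the identity. As $\varepsilon$ is arbitrary, the same two bounds hold for $\partial_iV_\beta$ and for $W_\beta=V_\beta^{-1}(\partial_iV_\beta)V_\beta^{-1}$. With $Y=\Sigma_0^{-1/2}X$,
$$2T\,\partial_i\mathcal L_T(\beta)=\operatorname{tr}\{W_\beta(V_\beta-V_0)\}-Q(W_0)-Q(W_\beta-W_0).$$

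Take $\varepsilon$ small. By Theorem 3.3, the trace equals
$$\sum_k\operatorname{tr}(\partial_iV_0\,\partial_kV_0)\Delta_k+O(T^{1+2\varepsilon}\rho^{1-s}|\Delta|)=2T(\Gamma\Delta)_i+o(T|\Delta|).$$
Also $\|W_\beta-W_0\|_{HS}\lesssim T^{1/2-c}$ for some $c>0$. Apply the tail bound of (F1) on a net of mesh $T^{-2/(1-s)}$, and the Hölder bound between net points. This gives $\sup_\beta|Q(W_\beta-W_0)|=o_P(\sqrt T)$. Hence, with probability tending to one,
$$0=\nabla\mathcal L_T(\widehat\beta_T)=\nabla\mathcal L_T(\beta_0)+\{\Gamma+o(1)\}(\widehat\beta_T-\beta_0)+o_P(T^{-1/2}).$$
Finally, $2Tv'\nabla\mathcal L_T(\beta_0)=-Q(v'\nabla V_0)$. This matrix has norm $O(T^\varepsilon)$ and squared Hilbert–Schmidt norm $2Tv'\Gamma v+o(T)$. By (F1), $\sqrt T\nabla\mathcal L_T(\beta_0)\to\mathcal N(0,\Gamma)$ in law, and the result follows. ∎

### S4 Proofs for the block Whittle likelihood

In this section $A=A_0$ and $\ell=v'\nabla\log f_0$, so that $|\ell|\lesssim L$. Fix $\varepsilon>0$ with $2\sup|\delta|+4\varepsilon\le\alpha$. The variables $\zeta_t=(2\pi)^{-1/2}\int e^{i\mu t}dZ(\mu)$ are independent standard normals. Define $w$ and $r$ by
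$$w_j(\lambda)=\sum_th_{jt}\zeta_te^{-i\lambda t},\qquad w_j(\lambda)+r_j(\lambda)=\frac{\sum_th_{jt}X_{t,T}e^{-i\lambda t}}{\sqrt{2\pi}A(u_j,\lambda)}.$$
Then $I/f_0=|w+r|^2$ and $E|w|^2=1$.

Each time point lies in $O(N/S)$ blocks, and $h_{jt}^2\lesssim1/N$. So $\langle|w|^2\rangle\lesssim T^{-1}\sum_t\zeta_t^2$ for every sequence $\zeta$; that is, the map $\zeta\mapsto w$ has squared norm $O(1/T)$. Any linear map $\zeta\mapsto y$ has squared Hilbert–Schmidt norm $E\langle|y|^2\rangle$. Applying (F1) to the product of the two maps gives
$$\operatorname{var}\langle y\bar w\rangle\lesssim T^{-1}E\langle|y|^2\rangle.\tag{7}$$

**Lemma S4.** *Both $E\langle L|r|^2\rangle$ and $E\langle\ell r\bar w\rangle$ are $o(T^{-1/2})$, and $E\langle|\lambda|^{-\varepsilon}|r|^2\rangle\to0$.*

*Proof.* Fix a block and omit $j$. Put $x=\mu-\lambda$ and
$$q=\frac{A(u,\mu)}{A(u,\lambda)},\qquad p_t(\mu)=\frac{A(t/T,\mu)}{A(u,\mu)}-1,\qquad \Phi(x)=\frac1{2\pi}\Big|\sum_th_te^{ixt}\Big|^2.$$
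Then $r=r_1+r_2$, corresponding to the two terms in
$$r(\lambda)=\frac1{\sqrt{2\pi}}\int\sum_th_t\{(q-1)+q\,p_t(\mu)\}e^{ixt}\,dZ(\mu).$$
If a sequence $z_t$ has supremum and total variation at most one on the block, summation by parts gives
$$\Big|\sum_th_tz_te^{ixt}\Big|^2\lesssim\kappa(x):=\min\{N,(N|x|^2)^{-1}\}.\tag{8}$$
Since $\int\kappa\lesssim1$ and $(1+|q|^2)|\lambda\mu|^{-2\varepsilon}\lesssim|\lambda|^{-\alpha}+|\mu|^{-\alpha}$,
$$\iint\kappa(x)(1+|q|^2)|\lambda\mu|^{-2\varepsilon}\,d\lambda\,d\mu\lesssim1.\tag{9}$$

*The term $r_1$.* We have $E|r_1|^2=\int\Phi|q-1|^2d\mu$ and $Er_1\bar w=\int\Phi\,(q-1)\,d\mu$. Interchanging $\lambda$ and $\mu$ turns $q$ into $1/q$, so
$$2\iint\Phi\,\ell(\lambda)(q-1)=\iint\Phi\,\big[\{\ell(\lambda)-\ell(\mu)\}(q-1)-\ell(\mu)(q-1)(q^{-1}-1)\big].$$
Hence $\int LE|r_1|^2$ and $|\int\ell Er_1\bar w|$ are both $\lesssim\int\Phi(x)J(x)\,dx$, where
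$$J(x)=\int\big[\{L(\lambda)+L(\mu)\}|q-1|^2+|\ell(\lambda)-\ell(\mu)|^2\big]d\lambda,\qquad\mu=\lambda+x.$$

Under (AS), $J(x)\lesssim|x|^2$. The taper in (AWS) is Lipschitz on $\mathbb R$, so
$$\int\Phi J\lesssim\sum_t(h_{t+1}-h_t)^2\lesssim N^{-2}=o(T^{-1/2}).$$

Under (AL), split the integral $J(x)$ at $|\lambda|=2|x|$. The quantity $|q-1|^2+|\ell(\lambda)-\ell(\mu)|^2$ is $\lesssim|x/\lambda|^2$ outside, and $\lesssim|x/\lambda|^\alpha+|x/\mu|^\alpha$ inside. So $J(x)\lesssim|x|L(x)$. By (8) and (AWL),
$$\int\Phi J\lesssim N^{-1}\log^2N=o(T^{-1/2}).$$

*The term $r_2$.* The supremum and variation of $p_t(\mu)$ are $\lesssim(N/T)|\mu|^{-\varepsilon}$. By (8) and (9),
$$\int|\lambda|^{-2\varepsilon}E|r_2|^2\lesssim(N/T)^2=o(T^{-1/2}).$$
The Cauchy–Schwarz inequality gives $\int\ell Er_2\bar w=O(N/T)$, which is enough under (AWS).

Under (AWL), put $\gamma=\partial_uA/A$ and $d_t=t/T-u$, and write
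$$q\,p_t(\mu)=d_t\gamma(\lambda)+d_t\{q\gamma(\mu)-\gamma(\lambda)\}+q\{p_t(\mu)-d_t\gamma(\mu)\}.$$
The three terms contribute to $\int\ell Er_2\bar w$ as follows.

- The first gives $(\int\ell\gamma)\sum_th_t^2d_t=O(1/T)$, by the symmetry of the taper.
- The split at $|\lambda|=2|x|$ shows that $\int L(\lambda)|q\gamma(\mu)-\gamma(\lambda)|\,d\lambda\lesssim|x|L(x)^3$. By (8), the second term gives $O(T^{-1}\log^4N)$.
- The Taylor remainder in the third term has supremum and variation $\lesssim(N/T)^2|\mu|^{-\varepsilon}$. By (8) and (9), it gives $O(N^2/T^2)$.

All three are $o(T^{-1/2})$, which proves the first two claims. Finally, $E\langle|\lambda|^{-2\varepsilon}|r|^2\rangle\lesssim1$ by (9), and $E\langle|r|^2\rangle\to0$. The last claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma S5.** *Let $\phi_\beta(u,\lambda)$ be continuous for $\lambda\ne0$ and $\beta$ in a compact set, with $|\phi_\beta|\lesssim|\lambda|^{-\varepsilon}$. Then $\langle\phi_\beta\rangle$ and $\langle\phi_\beta I/f_0\rangle$ converge to $\iint\phi_\beta\,d\lambda\,du$ in probability, uniformly in $\beta$.*

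*Proof.* The first is a Riemann sum. In the second, Lemma S4 allows us to replace $I/f_0$ by $|w|^2$, uniformly in $\beta$. For fixed $\beta$, convergence follows from (7) with $y=\phi_\beta w$. Uniformity follows from $E|w|^2=1$, because $\langle\sup_{|\beta-\beta'|\le\eta}|\phi_\beta-\phi_{\beta'}|\rangle$ tends to zero with $\eta$, uniformly in $T$. ∎

*Proof of Theorem 3.1 for $\widehat\beta^W_T$.* The ratio $f_0/f_\beta$ need not be integrable, so we truncate, in the manner of Hannan (1973). Take continuous $\chi_k(\lambda)\ge0$ that vanish near zero and increase to one for $\lambda\neq0$. Put
$$D_k(\beta)=\iint(\log f_\beta+\chi_kf_0/f_\beta),\qquad D_*=\iint(\log f_0+1).$$
By Lemma S5 and $I\ge0$, we have $4\pi\mathcal L_T^W\ge D_k-o_P(1)$ uniformly, and $4\pi\mathcal L_T^W(\beta_0)\to D_*$ in probability.

The $D_k$ are continuous and increase with $k$. For $\beta\ne\beta_0$ their limit exceeds $D_*$, since $y-1-\log y>0$ for $y\ne1$. By compactness, for each $\eta>0$ there is one $k$ with $\min_{|\beta-\beta_0|\ge\eta}D_k>D_*$. Consistency follows. ∎

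*Proof of Theorem 3.2 for $\widehat\beta^W_T$.* On a small ball about $\beta_0$, Lemma S5 applies to $\nabla^2\log f_\beta$ and $f_0\nabla^2f_\beta^{-1}$. So $\nabla^2\mathcal L_T^W$ converges uniformly in probability to a continuous limit, which equals $\Gamma$ at $\beta_0$. By Taylor's theorem, it remains to show that $\sqrt T\nabla\mathcal L_T^W(\beta_0)\to\mathcal N(0,\Gamma)$ in law. We have
$$-4\pi v'\nabla\mathcal L_T^W(\beta_0)=\langle\ell(|w|^2-1)\rangle+2\operatorname{Re}\langle\ell r\bar w\rangle+\langle\ell|r|^2\rangle.$$
The last two terms are $o_P(T^{-1/2})$, by Lemma S4 and (7) with $y=\ell r$.

The partial Fourier sums $\phi=\sum_{|k|\le m}\phi_k(u)e^{ik\lambda}$ of $\ell$ converge to $\ell$ in $L^2$, uniformly in $u$. By (7), it suffices to treat the first term with $\phi$ in place of $\ell$. Then $\langle\phi|w|^2\rangle=\zeta'W\zeta$, where
$$W_{tt'}=\frac{2\pi}M\sum_jh_{jt}h_{jt'}\phi_{t-t'}(u_j).$$
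This matrix is banded with entries $O(1/T)$, so $\|W\|\lesssim1/T$. For $|t-t'|\le m$ and $2N<t<T-2N$, we have $S\sum_jh_{jt}h_{jt'}\to1$ uniformly, since this is a Riemann sum of mesh $S/N$. For these entries, $W_{tt'}=(2\pi/T)\{\phi_{t-t'}(t/T)+o(1)\}$. Therefore
$$2T\|W\|_{HS}^2\to8\pi^2\int_0^1\sum_k\phi_k^2\,du=4\pi\iint\phi^2.$$
Apply (F1) and let $m\to\infty$. Then $\sqrt T\langle\ell(|w|^2-1)\rangle$ is asymptotically normal with mean zero and variance $4\pi\iint\ell^2=16\pi^2v'\Gamma v$, as required. ∎

## References

Bartlett, M. S. (1955). *An Introduction to Stochastic Processes*. Cambridge University Press.

Chan, N. H. & Palma, W. (2020). On the estimation of locally stationary long-memory processes. *Statist. Sinica* 30, 111–134.

Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. *Ann. Statist.* 17, 1749–1766.

Dahlhaus, R. (1996a). On the Kullback–Leibler information divergence of locally stationary processes. *Stochastic Process. Appl.* 62, 139–168.

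Dahlhaus, R. (1996b). Maximum likelihood estimation and model selection for locally stationary processes. *J. Nonparametr. Statist.* 6, 171–191.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* 25, 1–37.

Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. *Ann. Statist.* 28, 1762–1794.

Ganguly, S. & Craigmile, P. F. (2021). Modeling nonstationary time series using locally stationary basis processes. arXiv:2106.03533.

Hannan, E. J. (1973). The asymptotic theory of linear time-series models. *J. Appl. Probab.* 10, 130–145.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Lebovits, J. & Lévy Véhel, J. (2011). Stochastic calculus with respect to multifractional Brownian motion. arXiv:1103.5291.

Lieberman, O., Rosemarin, R. & Rousseau, J. (2012). Asymptotic theory for maximum likelihood estimation of the memory parameter in stationary Gaussian processes. *Econometric Theory* 28, 457–470.

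Mallat, S., Papanicolaou, G. & Zhang, Z. (1998). Adaptive covariance estimation of locally stationary processes. *Ann. Statist.* 26, 1–47.

Palma, W. & Olea, R. (2010). An efficient estimator for locally stationary Gaussian long-memory processes. *Ann. Statist.* 38, 2958–2997.

Peetre, J. (1975). On spaces of Triebel–Lizorkin type. *Ark. Mat.* 13, 123–130.

Takabatake, T., Yu, J. & Zhang, C. (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.
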